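# Community Detection in Networks: A Short Proof of the Leader-Follower Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Zaman showed that their leader-follower algorithm recovers the communities of a connected network exactly, in $O(|V||E|)$ operations, when the nodes are partitioned into cliques that each contain a node with no outside neighbor. We give a simpler proof. It rests on one identity, which expresses the distance centrality of a node as a strictly decreasing function of its closed neighborhood. This identity replaces the case analysis of shortest paths in the original proof. The same proof covers disconnected networks when distances are summed within components. There the algorithm recovers every community that has an outgoing edge, and it leaves the other communities, which are whole components, unassigned.

## 1 Introduction

A community in a social network can be modeled as a group whose members all know one another, and in which at least one member knows nobody else. Shah and Zaman [1] proved that when a connected network is partitioned into such groups, they can be found without knowing their number, however many edges run between them. Their algorithm compares the distance centralities of adjacent nodes. Distance centrality depends on the whole network, so the main task is to explain why it detects a local property of a node. We give a short explanation.

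### 1.1 Prior work

The only proof of the theorem that we know is the original one [1, Section 5]. It fixes a leader and a follower in the same community and divides the network into three classes, according to how shortest paths from these two nodes behave. A second argument compares two followers. The proof then follows the assignment of nodes to communities and counts operations. Keni [2] adapts this argument to a variant based on betweenness centrality. Parthasarathy, Shah and Zaman [3] prove recovery results for different algorithms on a class of chordal graphs. One of these algorithms uses the fact that a node whose neighbors form a clique has no neighbor of smaller degree.

The closest idea to ours is due to Schoch and Brandes [4]. They showed, using path algebras, that standard centrality indices respect inclusion of neighborhoods: a node is at least as central as any node whose neighborhood it contains. Another way to compare adjacent nodes is to count the nodes that are closer to each of them; see Entringer, Jackson and Snyder [5] and Skibski [6, Theorem 10]. The sum of distances from a set of nodes, which we use below, underlies group closeness centrality [7], [8]. Our proof does not invoke any result from these papers.

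### 1.2 Our contributions

We prove the theorem of [1] from the identity

$$D(v)=\Phi(N[v]),$$

where $D$ is distance centrality, $N[v]$ consists of $v$ and its neighbors, and $\Phi$ is a strictly decreasing set function. The identity gives each community a ceiling on distance centrality, attained precisely by its loyal followers. Both comparisons in the original proof follow at once, with no division of the network into classes.

The ingredients are standard: the first-step recursion for shortest paths and the monotonicity of distance to a set. Our contribution is their use to shorten the proof. The analysis of the assignment step follows the idea of [1].

We also make explicit two conventions that [1] uses without stating them: the communities cover the network, and every community contains a leader. The theorem is false without the first. We drop the second, and determine what the algorithm does when it fails.

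## 2 Community structure

### 2.1 Communities and loyal followers

A network $G(V,E)$ is a finite, simple, undirected, unweighted graph, given by adjacency lists. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.

**Definition 1 (Community structure [1]).** *A set $C\subseteq V$ is a community if it has the following properties.*

**Property 1.** *$C$ is a clique.*

**Property 2.** *Some node of $C$ has no neighbor outside $C$. Every such node is called a loyal follower of $C$.*

*A community structure is a partition of $V$ into communities $C_1,\dots,C_k$, with $k\ge1$.*

In terms of neighborhoods, every node $v$ of a community $C$ satisfies

$$N[v]\supseteq C,\quad\text{with equality if and only if $v$ is a loyal follower.}\tag{1}$$

### 2.2 Distance centrality

Let $d(u,v)$ be the length of a shortest path between $u$ and $v$. The distance centrality of a node $v$ in a connected component $K$ is

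$$D(v)=\sum_{u\in K}d(v,u).$$

For connected networks this is the definition in [1]. For disconnected networks, a sum over all of $V$ would be infinite at every node.

## 3 Leader-follower algorithm

We recall the algorithm of [1]. It gives each node $v$ a label $M(v)$, which is either a node or the symbol $\star$, meaning unassigned.

### 3.1 Leader and follower detection

Compute $D(v)$ for every node. The sets of *leaders* and *followers* are

$$\mathcal L=\{v\in V: D(u)>D(v)\text{ for some }u\in N(v)\},\qquad \mathcal F=V\setminus\mathcal L.$$

### 3.2 Community assignment

1. **Initialization.** Set $M(v)=v$ for $v\in\mathcal L$ and $M(v)=\star$ for $v\in\mathcal F$.
2. **Seeding.** Process the leaders in order of nondecreasing $D$. Each leader gives its label to all adjacent followers that are still unassigned.
3. **Voting.** Each leader that labeled no follower adopts the most frequent label among its adjacent followers. If it has no adjacent follower, it adopts the most frequent label among all its neighbors.

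Ties are broken arbitrarily. The detected communities are the nonempty sets $M^{-1}(\ell)$ with $\ell\in\mathcal L$.

### 3.3 Main result

**Theorem 1.** *Let $G(V,E)$ have a community structure as in Definition 1. However ties are broken, the final labels satisfy the following for every community $C$.*

*(a) If some edge leaves $C$, then $C=M^{-1}(\ell)$ for a leader $\ell\in C$.*

*(b) If no edge leaves $C$, then $C$ is a connected component and all its nodes keep the label $\star$.*

*In particular, if $G$ is connected, two nodes have the same label if and only if they belong to the same community. The algorithm takes $O(|V||E|)$ operations, or $O(|V|)$ if $E$ is empty.*

For a connected network with $k\ge2$, case (a) applies to every community, so the output is exactly $C_1,\dots,C_k$. This is the theorem of [1]. For $k=1$, the single community is the class labeled $\star$. The proof is in Section 5.

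## 4 Examples

Two small networks show why the theorem takes this form.

### 4.1 The communities must cover the network

The definition in [1] literally asks only for disjoint communities, although the proof there treats every node as a member of one. Consider the path with nodes $1,2,3,4,5$ in this order. The sets $\{1,2\}$ and $\{4,5\}$ are disjoint communities. The distance centralities are $10,7,6,7,10$, so $\mathcal F=\{1,5\}$. Seeding produces $\{1,2\}$ and $\{4,5\}$, and voting then adds node $3$ to one of them. Thus exact recovery can fail when a node belongs to no community.

### 4.2 Isolated communities

In a network consisting of two disjoint edges, all nodes have the same distance centrality. There are no leaders, and both communities keep the label $\star$. Case (b) is therefore a feature of the algorithm itself. By Theorem 1, such communities are exactly the connected components formed by the unassigned nodes, so a further $O(|V|+|E|)$ operations recover them too.

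## 5 Proof of Theorem 1

We first show that $\mathcal F$ is the set of loyal followers. We then determine the labels and count operations.

### 5.1 Distance centrality detects loyal followers

Fix a community $C$, and let $K$ be the connected component containing it. For nonempty $S\subseteq K$, put

$$d(S,u)=\min_{s\in S}d(s,u),\qquad \Phi(S)=|K|-1+\sum_{u\in K}d(S,u).$$

Adding a node to $S$ increases no term of the sum, and it lowers that node's own term to zero. Hence $\Phi$ is strictly decreasing under inclusion.

For distinct $u,v\in K$ we have

$$d(v,u)=1+d(N[v],u),$$

because every node of $N[v]$ is within one step of $v$, and every path from $v$ to $u$ begins with a step to a node of $N[v]$. Summing over $u\ne v$, and using $d(N[v],v)=0$, gives

$$D(v)=\Phi(N[v]).\tag{2}$$

By (1) and (2), every $v\in C$ satisfies

$$D(v)\le\Phi(C),\quad\text{with equality if and only if $v$ is a loyal follower.}\tag{3}$$

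A loyal follower attains this bound and has all its neighbors in $C$, so it lies in $\mathcal F$. Any other node of $C$ falls below the bound and is adjacent to a loyal follower, so it lies in $\mathcal L$. Since the communities cover $V$, the set $\mathcal F$ consists exactly of their loyal followers.

### 5.2 Community assignment

Followers have neighbors only in their own community, and communities are cliques. Hence, for each community $C$ and each leader $v$,

$$N(v)\cap\mathcal F=C\cap\mathcal F\ne\emptyset\quad\text{if }v\in C,\qquad N(v)\cap C\cap\mathcal F=\emptyset\quad\text{if }v\notin C.\tag{4}$$

If no edge leaves $C$, then $C$ is a component consisting of followers. No leader is adjacent to it, so its labels remain $\star$. This proves (b).

Otherwise $C$ contains a leader. Let $\ell$ be the first of its leaders to be processed. By (4), seeding gives the label $\ell$ to all of $C\cap\mathcal F$, and the other leaders of $C$ label no follower. By (4) again, each of these other leaders sees a unanimous vote for $\ell$. Thus all of $C$ has the label $\ell\in C$. Every other community has either the label $\star$ or the label of one of its own nodes, so $M^{-1}(\ell)=C$. This proves (a).

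### 5.3 Computational complexity

Put $n=|V|$ and $m=\max(|E|,1)$. A component has at most $m+1$ nodes. A breadth-first search from $v$ therefore computes $D(v)$ in $O(m)$ operations, including the clearing of its marks, and all $n$ searches cost $O(nm)$. There are at most $\min(n,2m)$ leaders, so even a quadratic sort of them costs $O(nm)$. Detection, initialization, seeding and voting together scan each adjacency list a bounded number of times, with votes tallied in one reusable array. They cost $O(n+m)$. The total is $O(nm)$. $\blacksquare$

## 6 Discussion and conclusion

The leader-follower theorem has a simple cause. Within a community, the loyal followers are the nodes with the smallest closed neighborhood, and distance centrality strictly decreases as that neighborhood grows. Once the followers are known, every vote is unanimous.

The correctness proof uses distance centrality only through (3), and it works for any order of the leaders. Any strictly decreasing function of $N[v]$ can therefore replace $D(v)$. In particular, on networks satisfying Definition 1, one may use $-|N[v]|$ and omit the sorting. This detects the same communities in $O(|V|+|E|)$ operations, in line with the use of degrees in [3].

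The clique property is essential to our argument, through (1). We make no claim about communities that are merely dense, which is the open question raised at the end of [1].
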